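\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\model}{\mathcal{M}}
\newcommand{\Sig}{\Sigma_\varepsilon}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\KL}[2]{d_{\mathrm{KL}}(#1\Vert #2)}

\begin{document}
\title{A short proof of Kullback--Leibler bounds for model error\\
in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Bayesian inverse problem, replacing the best model by an approximate model changes the posterior.
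For Gaussian noise and linear observations, Cvetkovi\'c, Lie, Bansal and Veroy bounded this change in Kullback--Leibler divergence by the observed part of the model error, for several ways of treating that error.
Their proof combines a local Lipschitz stability theorem with $L^1$ estimates for differences of misfits.
We give a short proof that needs neither ingredient.
If the two divergences between a pair of posteriors are weighted by the normalising constants and added, then these constants contribute a nonpositive term, which can be discarded.
What remains is a pointwise inequality.
The argument recovers the known bounds with their hypotheses and constants, as well as the stability theorem on which they were based.
It also shows that the dependence on the observed model error is quadratic, and an example shows that this order is optimal.
\end{abstract}

\section{Introduction}

Suppose that an unknown parameter $\theta^\dagger$ is to be recovered from a realisation $y\in\R^n$ of
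\[
 Y=\obs\model^\dagger(\theta^\dagger)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sig).
\]
Here the `best model' $\model^\dagger$ sends parameters to states, and the linear `observation operator' $\obs$ sends states to $\R^n$.
Given a prior $\mu_\theta$, Bayes' formula produces the `best posterior' $\mu_\dagger$.
Computations usually rely on another model $\model$, and so produce an `approximate posterior' $\mu_\A$.
One would like to know how the `model error' $\delta^\dagger\coloneqq\model^\dagger-\model$ affects the distance between the two.

Cvetkovi\'c, Lie, Bansal and Veroy \cite{CLBV} answered this question for the Kullback--Leibler (KL) divergence.
Assuming only that the negative log-likelihoods, or `misfits', are integrable under the prior, they proved that
\begin{equation}\label{eq_known}
 \max\{\KL{\mu_\dagger}{\mu_\A},\KL{\mu_\A}{\mu_\dagger}\}
 \le C\left(\int|\Sig^{-1/2}\obs\delta^\dagger|^2\,\rd\mu_\theta\right)^{1/2}
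\end{equation}
with an explicit $C$.
They obtained corresponding results for the enhanced noise, joint and marginal posteriors, which attempt to correct for the model error.
This family of bounds is the main result of \cite{CLBV}, and is the source of the criteria given there for choosing $\obs$.

The proof in \cite{CLBV} has two stages.
First, a stability theorem of Sprungk \cite{Sprungk} bounds the divergence by the $L^1$ distance between the misfits; this theorem requires a comparison of the two normalising constants.
Second, that $L^1$ distance is estimated for each pair of posteriors by means of a lemma on differences of quadratic forms.

\paragraph{Contributions}
We show that both stages can be omitted.
Let $Z_\dagger$ and $Z_\A$ denote the normalising constants.
One identity and a pointwise estimate give
\begin{equation}\label{eq_new}
 Z_\dagger\,\KL{\mu_\dagger}{\mu_\A}+Z_\A\,\KL{\mu_\A}{\mu_\dagger}
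 \le\int|\Sig^{-1/2}\obs\delta^\dagger|^2\,\rd\mu_\theta .
\end{equation}
The weights are what makes the proof short.
When the left-hand side is expanded, the normalising constants appear only in the term $-(Z_\dagger-Z_\A)(\log Z_\dagger-\log Z_\A)$.
This term is nonpositive, so it does not have to be estimated.
Jensen's inequality and the triangle inequality then turn \eqref{eq_new} into \eqref{eq_known}.

In this way we obtain Theorem 2.1 and Propositions 2.3, 2.5, 2.7, 2.10 and 2.12 of \cite{CLBV}, with no additional hypotheses and no loss in the constants.
Each follows from a stronger inequality.
For completeness we also prove the marginalisation identities of \cite[Proposition 2.13]{CLBV}, where our argument is the same chain rule as theirs.
No result of \cite{CLBV} or \cite{Sprungk} is assumed.

\subsection{Overview of related work}

KL bounds for posteriors with approximate forward models go back at least to Marzouk and Xiu \cite{MarzoukXiu}.
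The estimate for general integrable misfits is \cite[Theorem 11]{Sprungk}.
The usual argument treats the difference of the misfits and the difference of the logarithms of the normalising constants separately, and controls the latter by Lipschitz estimates for the logarithm and the exponential; see also \cite{Wynne}.
The work \cite{CvetkovicLie} gives further upper and lower bounds that track the normalising constants.
In contrast, we use only the sign of the term that contains them.

A quadratic rate is known in other settings.
Birolleau, Po\"ette and Lucor \cite{Birolleau} showed for uniform priors that the KL divergence converges at least twice as fast as the $L^2$ error of a surrogate model; see also \cite{YanZhang}.
Stuart and Teckentrup \cite[Theorem 4.2]{StuartTeckentrup} bounded the Hellinger distance by the $L^2$ error under uniform boundedness assumptions.
The work \cite{SchneiderHelin} studies the enhanced noise approach through the KL divergence averaged over the data.
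The inequality \eqref{eq_new} holds for every fixed $y$, every prior and unbounded models, provided the misfits are integrable.
We are not aware of an earlier statement of it.

Our tools are classical.
Adding the two KL divergences is due to Jeffreys \cite{Jeffreys}.
Separating a divergence between finite measures into a normalised part and a mass term is the computation behind the log sum inequality \cite[Section 2.7]{CoverThomas}.
The integral in \eqref{eq_main} below is the `triangular discrimination', whose comparison with the $L^1$ and Hellinger distances is well known \cite{Topsoe}; we apply it to misfits instead of densities.
The use of Jensen's inequality for the normalising constant follows \cite[Proposition 6]{Sprungk}, and the triangle inequality bound on the observed model error also appears in \cite{CLBV}.

\subsection{Outline}

Section~\ref{ssec_notation} fixes notation.
Section~\ref{sec_bounds} proves the basic inequality and applies it to the four types of posterior.
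Section~\ref{sec_examples} gives examples on sharpness, and Section~\ref{sec_conclusion} concludes.
Appendix~\ref{sec_lemma} verifies an elementary inequality that is needed only for the enhanced noise posterior.

\subsection{Notation}\label{ssec_notation}

For probability measures $\nu\ll\nu'$, let $\KL{\nu}{\nu'}\coloneqq\int\log\frac{\rd\nu}{\rd\nu'}\,\rd\nu$.
A \emph{misfit} on a probability space with measure $\mu$ is a measurable function $\Phi_i$ with values in $[0,\infty)$.
We write
\[
 N_i\coloneqq\|\Phi_i\|_{L^1_\mu},\qquad
 Z_i\coloneqq\int e^{-\Phi_i}\,\rd\mu\in(0,1],\qquad
 \rd\mu_i\coloneqq Z_i^{-1}e^{-\Phi_i}\,\rd\mu .
\]
The densities are positive, so all the $\mu_i$ are equivalent to $\mu$.
For two misfits, put
\[
 K_{i,j}\coloneqq\KL{\mu_i}{\mu_j}+\KL{\mu_j}{\mu_i},\qquad
 D_{i,j}\coloneqq Z_i\,\KL{\mu_i}{\mu_j}+Z_j\,\KL{\mu_j}{\mu_i}.
\]
For a positive semidefinite matrix $L$, let $|z|_L^2\coloneqq z^\top Lz$.
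The noise covariance $\Sig$ is positive definite, and for an $\R^n$-valued function $f$ we set
\[
 \|f\|\coloneqq\left(\int|f|^2_{\Sig^{-1}}\,\rd\mu\right)^{1/2},
\]
where $\mu$ is the prior in use.
We interpret $0/0$ as $0$.

\section{Bounds on KL divergence by weighted symmetrisation}\label{sec_bounds}

All the bounds below come from the following theorem.

\begin{theorem}\label{thm_main}
Let $\mu$ be a probability measure and let $\Phi_1,\Phi_2\in L^1_\mu$ be misfits. Then
\begin{equation}\label{eq_main}
 D_{1,2}\le\int\frac{(\Phi_1-\Phi_2)^2}{\Phi_1+\Phi_2}\,\rd\mu .
\end{equation}
In particular, if $\Phi_i=\frac12|r_i|^2_{\Sig^{-1}}$ for measurable $\R^n$-valued functions $r_1,r_2$, then
\begin{equation}\label{eq_gauss}
 D_{1,2}\le\|r_1-r_2\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Since $\log\frac{\rd\mu_1}{\rd\mu_2}=\Phi_2-\Phi_1-\log\frac{Z_1}{Z_2}$, we have
\[
 Z_1\,\KL{\mu_1}{\mu_2}=\int e^{-\Phi_1}(\Phi_2-\Phi_1)\,\rd\mu-Z_1\log\frac{Z_1}{Z_2},
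\]
where the integral is finite because $e^{-\Phi_1}\le1$.
Exchanging the indices and adding gives
\begin{equation}\label{eq_identity}
 D_{1,2}=\int(e^{-\Phi_1}-e^{-\Phi_2})(\Phi_2-\Phi_1)\,\rd\mu-(Z_1-Z_2)\log\frac{Z_1}{Z_2}.
\end{equation}
The subtracted term is nonnegative, and we discard it.
Put $m\coloneqq\frac12(\Phi_1+\Phi_2)$ and $h\coloneqq\frac12|\Phi_1-\Phi_2|\le m$.
As $\sinh$ is convex on $[0,\infty)$ and vanishes at $0$,
\begin{equation}\label{eq_sinh}
 |e^{-\Phi_1}-e^{-\Phi_2}|=2e^{-m}\sinh h\le\frac hm\,2e^{-m}\sinh m\le\frac hm .
\end{equation}
This proves \eqref{eq_main}.
For \eqref{eq_gauss}, let $a\coloneqq|r_1|_{\Sig^{-1}}$ and $b\coloneqq|r_2|_{\Sig^{-1}}$.
The integrand in \eqref{eq_main} is then
\[
 (a-b)^2\,\frac{(a+b)^2}{2(a^2+b^2)}\le(a-b)^2\le|r_1-r_2|^2_{\Sig^{-1}}. \qedhere
\]
\end{proof}

To remove the weights, note that $Z_i\ge e^{-N_i}$ by Jensen's inequality.
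Since KL divergences are nonnegative, it follows that
\begin{equation}\label{eq_unweight}
 \KL{\mu_1}{\mu_2}\le e^{N_1}D_{1,2},\qquad K_{1,2}\le e^{\max\{N_1,N_2\}}D_{1,2}.
\end{equation}
The integrand in \eqref{eq_main} is at most $|\Phi_1-\Phi_2|$, and hence
\begin{equation}\label{eq_lipschitz}
 \KL{\mu_1}{\mu_2}\le e^{N_1}\|\Phi_1-\Phi_2\|_{L^1_\mu},\qquad
 K_{1,2}\le e^{\max\{N_1,N_2\}}\|\Phi_1-\Phi_2\|_{L^1_\mu}.
\end{equation}
These inequalities imply the two assertions of the stability theorem \cite[Theorem 2.1]{CLBV}, whose prefactors are $2\exp(N_1+\|\Phi_1-\Phi_2\|_{L^1_\mu})$ and $2\exp(2N_1+2N_2)$ respectively.
For \eqref{eq_lipschitz} alone one does not even need \eqref{eq_sinh}: it suffices to use $|e^{-\Phi_1}-e^{-\Phi_2}|\le1$ in \eqref{eq_identity}.
We shall not use \eqref{eq_lipschitz} in the proofs below.

We now adopt the setting of \cite{CLBV}.
The prior $\mu_\theta$ is a probability measure on the parameter space $\Theta$.
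The models $\model^\dagger,\model$ are measurable maps from $\Theta$ to a Banach space $\mathcal U$, and $\obs:\mathcal U\to\R^n$ is linear and continuous.
The data $y\in\R^n$ is fixed.
The best posterior $\mu_\dagger$ is generated by the prior $\mu_\theta$ and the misfit
\[
 \Phi_\dagger\coloneqq\tfrac12|r_\dagger|^2_{\Sig^{-1}},\qquad r_\dagger\coloneqq y-\obs\model^\dagger .
\]
As in \cite{CLBV}, we assume throughout that $N_\dagger<\infty$.

\subsection{Bound for the approximate posterior}

The approximate posterior $\mu_\A$ corresponds to
\[
 \Phi_\A\coloneqq\tfrac12|r_\A|^2_{\Sig^{-1}},\qquad r_\A\coloneqq y-\obs\model .
\]

\begin{proposition}\label{prop_approx}
If $N_\A<\infty$, then $D_{\dagger,\A}\le\|\obs\delta^\dagger\|^2$. Consequently,
\[
 K_{\dagger,\A}\le\sqrt2\,e^{\max\{N_\dagger,N_\A\}}\big(N_\dagger^{1/2}+N_\A^{1/2}\big)\,\|\obs\delta^\dagger\| .
\]
\end{proposition}

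\begin{proof}
Since $r_\A-r_\dagger=\obs\delta^\dagger$, the first assertion is \eqref{eq_gauss}.
For the second, apply \eqref{eq_unweight} and bound one of the two factors $\|\obs\delta^\dagger\|$ by
$\|r_\dagger\|+\|r_\A\|=\sqrt2\,(N_\dagger^{1/2}+N_\A^{1/2})$.
\end{proof}

The first assertion is \eqref{eq_new}.
The second gives \cite[Proposition 2.3]{CLBV} after two weakenings: the sum $K_{i,j}$ of the two divergences is replaced by their maximum, and the exponent $\max\{N_i,N_j\}$ is replaced by $2N_i+2N_j$.
The same two weakenings lead from Propositions~\ref{prop_enh} and~\ref{prop_joint} to the corresponding statements of \cite{CLBV}.

In particular, we recover the criterion that $\mu_\A=\mu_\dagger$ whenever $\delta^\dagger$ lies in $\ker(\obs)$ almost surely under the prior.

\subsection{Bounds for the enhanced noise posterior}

The enhanced noise approach \cite{KaipioSomersalo} treats the error in the state as an independent Gaussian variable with mean $m_\uu$ and covariance $\Sigma_\uu$, and absorbs it into the noise.
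Its posterior $\mu_\E$ corresponds to
\[
 \Phi_\E\coloneqq\tfrac12|r_\E|^2_{\Gamma^{-1}},\qquad
 r_\E\coloneqq y-\obs\model-\obs m_\uu,\qquad
 \Gamma\coloneqq\Sig+\obs\Sigma_\uu\obs^* .
\]
Let $C_\E$ be the operator norm of $S\coloneqq\Sig^{-1/2}\Gamma^{1/2}$.
The matrix $SS^\top-I$ is positive semidefinite, so the singular values of $S$ lie in $[1,C_\E]$.
Applying $S$ to $\Gamma^{-1/2}z$ shows that
\begin{equation}\label{eq_norms}
 |z|_{\Gamma^{-1}}\le|z|_{\Sig^{-1}}\le C_\E|z|_{\Gamma^{-1}},\qquad z\in\R^n .
\end{equation}
Following \cite{CLBV}, we measure the change of covariance by
\[
 \rho\coloneqq\int|r_\E|^2_{\Sig^{-1}-\Gamma^{-1}}\,\rd\mu_\theta .
\]
By \eqref{eq_norms}, $0\le\rho\le2(C_\E^2-1)N_\E$.
Only the last line of the proof of Theorem~\ref{thm_main} has to be adapted to this setting.

\begin{lemma}\label{lem_scalar}
If $a\ge0$ and $0\le b\le c$, then
\[
 \frac{(a^2-b^2)^2}{2(a^2+b^2)}\le(a-c)^2+c^2-b^2 .
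\]
\end{lemma}

The proof consists of completing the square in $c$; see Appendix~\ref{sec_lemma}.

\begin{proposition}\label{prop_enh}
Let $i\in\{\dagger,\A\}$ and suppose that $N_i,N_\E<\infty$.
Set $\eta_\dagger\coloneqq\|\obs(\delta^\dagger-m_\uu)\|$ and $\eta_\A\coloneqq|\obs m_\uu|_{\Sig^{-1}}$.
Then $D_{i,\E}\le\eta_i^2+\rho$. Consequently,
\[
 K_{i,\E}\le e^{\max\{N_i,N_\E\}}\max\Big\{\sqrt2\,\big(N_i^{1/2}+C_\E N_\E^{1/2}\big),1\Big\}\,(\eta_i+\rho).
\]
\end{proposition}

\begin{proof}
In both cases $\eta_i=\|r_i-r_\E\|$.
Let $a\coloneqq|r_i|_{\Sig^{-1}}$, $b\coloneqq|r_\E|_{\Gamma^{-1}}$ and $c\coloneqq|r_\E|_{\Sig^{-1}}$, so that $b\le c$ by \eqref{eq_norms}.
By Lemma~\ref{lem_scalar}, the integrand in \eqref{eq_main} is at most $|r_i-r_\E|^2_{\Sig^{-1}}+c^2-b^2$, whose integral is $\eta_i^2+\rho$.
The second assertion follows from \eqref{eq_unweight}, because \eqref{eq_norms} gives
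$\eta_i\le\|r_i\|+\|r_\E\|\le\sqrt2\,(N_i^{1/2}+C_\E N_\E^{1/2})$.
\end{proof}

The cases $i=\dagger$ and $i=\A$ give Propositions 2.5 and 2.7 of \cite{CLBV}.
When $\rho=0$, the first shows that $\eta_\dagger=0$ suffices for $\mu_\E=\mu_\dagger$, and the second shows that $\eta_\A=0$ forces $\mu_\E=\mu_\A$.

\subsection{Bounds for the joint posterior}

In the joint approach the model error is a second unknown $\delta$, with prior $\mu_\delta$ on a space $\mathscr D$ of maps from $\Theta$ to $\mathcal U$.
The joint posterior $\mu_\J$ is generated by the prior $\mu_\theta\otimes\mu_\delta$ and
\[
 \Phi_\J\coloneqq\tfrac12|r_\J|^2_{\Sig^{-1}},\qquad
 r_\J(\theta,\delta)\coloneqq y-\obs\model(\theta)-\obs\delta(\theta),
\]
where $r_\J$ is understood to be jointly measurable.
For $i\in\{\dagger,\A,\E\}$, regard $r_i$ and $\Phi_i$ as functions on $\Theta\times\mathscr D$ that do not depend on $\delta$.
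This leaves $N_i$, $Z_i$ and $\rho$ unchanged, and turns $\mu_i$ into $\mu_i\otimes\mu_\delta$.
Thus $K_{i,\J}$ and $D_{i,\J}$ compare $\mu_i\otimes\mu_\delta$ with $\mu_\J$.

\begin{proposition}\label{prop_joint}
Let $i\in\{\dagger,\A\}$ and suppose that $N_i,N_\J<\infty$.
Set $\zeta_\dagger\coloneqq\|\obs(\delta^\dagger-\delta)(\theta)\|$ and $\zeta_\A\coloneqq\|\obs\delta(\theta)\|$, with norms taken under $\mu_\theta\otimes\mu_\delta$.
Then $D_{i,\J}\le\zeta_i^2$. Consequently,
\[
 K_{i,\J}\le\sqrt2\,e^{\max\{N_i,N_\J\}}\big(N_i^{1/2}+N_\J^{1/2}\big)\,\zeta_i .
\]
\end{proposition}

\begin{proof}
We have $\zeta_i=\|r_i-r_\J\|\le\sqrt2\,(N_i^{1/2}+N_\J^{1/2})$.
Apply \eqref{eq_gauss} and \eqref{eq_unweight} with $\mu=\mu_\theta\otimes\mu_\delta$.
\end{proof}

This gives Propositions 2.10 and 2.12 of \cite{CLBV}.

For the remaining pair, the statement and proof of Proposition~\ref{prop_enh} apply unchanged on $\Theta\times\mathscr D$, with $i=\J$ and $\eta_\J\coloneqq\|\obs(\delta(\theta)-m_\uu)\|$.
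The result corresponds to the supplementary bound \cite[Proposition B.2]{CLBV}.
There the term $\rho$ occurs in the proof but is missing from the statement; Section~\ref{sec_examples} shows that it is necessary.

\subsection{Bounds for the marginal posterior}

Let $p$ be the density of $\mu_\J$ with respect to $\mu_\theta\otimes\mu_\delta$, and put
\[
 q(\theta)\coloneqq\int p(\theta,\delta)\,\rd\mu_\delta(\delta),\qquad k\coloneqq p/q .
\]
The marginal posterior is $\mu_\M\coloneqq q\,\mu_\theta$.
The conditional law of $\delta$ given $\theta$ under $\mu_\J$ is $\nu_\theta\coloneqq k(\theta,\cdot)\,\mu_\delta$.

\begin{proposition}\label{prop_marginal}
Let $i\in\{\dagger,\A,\E\}$ and suppose that $N_i,N_\J<\infty$. Then
\begin{align*}
 \KL{\mu_\M}{\mu_i}&=\KL{\mu_\J}{\mu_i\otimes\mu_\delta}-\int\KL{\nu_\theta}{\mu_\delta}\,\rd\mu_\M(\theta),\\
 \KL{\mu_i}{\mu_\M}&=\KL{\mu_i\otimes\mu_\delta}{\mu_\J}-\int\KL{\mu_\delta}{\nu_\theta}\,\rd\mu_i(\theta).
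\end{align*}
\end{proposition}

\begin{proof}
Let $p_i\coloneqq\rd\mu_i/\rd\mu_\theta$.
By hypothesis, $\log p$ and $\log p_i$ are integrable under the prior.
So is $\log q$, since $\int\log p\,\rd\mu_\delta\le\log q\le-\log Z_\J$ by Jensen's inequality and $p\le Z_\J^{-1}$.
As $p$ and $p_i$ are bounded, every term of
\[
 \log(q/p_i)=\log(p/p_i)-\log k
\]
is integrable under both $\mu_\J$ and $\mu_i\otimes\mu_\delta$.
By Fubini's theorem, integrating this equation against $\mu_\J$ gives the first identity, and integrating its negative against $\mu_i\otimes\mu_\delta$ gives the second.
\end{proof}

These are the identities of \cite[Proposition 2.13]{CLBV}.
The subtracted terms are nonnegative, so every bound for the joint posterior passes to the marginal posterior.
For instance,
\[
 Z_\dagger\,\KL{\mu_\dagger}{\mu_\M}+Z_\J\,\KL{\mu_\M}{\mu_\dagger}\le\|\obs(\delta^\dagger-\delta)(\theta)\|^2 .
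\]

\section{Examples}\label{sec_examples}

For the first two examples, let $\Theta=\mathcal U=\R$, $\mu_\theta=\mathcal N(0,1)$, $\Sig=1$ and $y=0$, and let $\obs$ and $\model$ be the identity.
Then $\mu_\A=\mathcal N(0,\frac12)$.

\paragraph{The quadratic order is optimal}
Let $\delta^\dagger\equiv t$ be constant.
Then $\mu_\dagger=\mathcal N(-\frac t2,\frac12)$, and both divergences between $\mu_\dagger$ and $\mu_\A$ equal $t^2/4=\|\obs\delta^\dagger\|^2/4$.
Both normalising constants tend to $2^{-1/2}$ as $t\to0$.
Hence the exponent $2$ in Proposition~\ref{prop_approx} cannot be increased.

\paragraph{The covariance term is necessary}
Let $m_\uu=0$ and $\Sigma_\uu=1$, and let $\mu_\delta$ be the point mass at the zero map.
Then $\eta_\A=\eta_\J=0$, but $\mu_\E=\mathcal N(0,\frac23)$ differs from $\mu_\A=\mu_\M$.
Hence $\rho$ cannot be dropped from the bounds on $K_{\A,\E}$ and $K_{\J,\E}$.

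\paragraph{The constant in \eqref{eq_main} is optimal}
Let $\mu$ be uniform on two points, let $\Phi_1\equiv0$, and let $\Phi_2$ take the values $0$ and $t>0$.
The right-hand side of \eqref{eq_main} equals $t/2$, while
\[
 D_{1,2}\ge\KL{\mu_1}{\mu_2}=\frac t2+\log\frac{1+e^{-t}}2\ge\frac t2-\log2 .
\]
Letting $t\to\infty$ shows that neither \eqref{eq_main} nor the first inequality of \eqref{eq_lipschitz} can be improved by a constant factor.

\section{Conclusion}\label{sec_conclusion}

We derived the KL bounds of \cite{CLBV} from the identity \eqref{eq_identity} and pointwise inequalities, without estimating the difference of two normalising constants or the $L^1$ distance between two misfits.
The criteria of \cite{CLBV} for choosing observation operators follow as before.
The quadratic bounds add that an operator which annihilates the model error only approximately incurs a KL error of second order in the part that remains observed.

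\appendix
\section{Technical lemma}\label{sec_lemma}

\begin{proof}[Proof of Lemma~\ref{lem_scalar}]
The right-hand side equals $2(c-\frac a2)^2+\frac12(a^2-2b^2)$.

If $a\le2b$, this expression is increasing in $c\ge b$, so it is at least its value $(a-b)^2$ at $c=b$.
The claim then follows from $(a+b)^2\le2(a^2+b^2)$.

If $a>2b$, we use the lower bound $\frac12(a^2-2b^2)$.
The claim then follows from
\[
 (a^2-2b^2)(a^2+b^2)-(a^2-b^2)^2=b^2(a^2-3b^2)\ge0 . \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Birolleau}
A.~Birolleau, G.~Po\"ette and D.~Lucor,
\emph{Adaptive Bayesian inference for discontinuous inverse problems, application to hyperbolic conservation laws},
Commun. Comput. Phys. \textbf{16} (2014), 1--34.

\bibitem{CoverThomas}
T.~M. Cover and J.~A. Thomas,
\emph{Elements of information theory}, 2nd ed., Wiley, 2006.

\bibitem{CvetkovicLie}
N.~Cvetkovi\'c and H.~C. Lie,
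\emph{Upper and lower bounds for local Lipschitz stability of Bayesian posteriors},
arXiv:2505.23541, 2025.

\bibitem{CLBV}
N.~Cvetkovi\'c, H.~C. Lie, H.~Bansal and K.~Veroy,
\emph{Choosing observation operators to mitigate model error in Bayesian inverse problems},
arXiv:2301.04863, 2023.

\bibitem{Jeffreys}
H.~Jeffreys,
\emph{An invariant form for the prior probability in estimation problems},
Proc. Roy. Soc. London Ser. A \textbf{186} (1946), 453--461.

\bibitem{KaipioSomersalo}
J.~Kaipio and E.~Somersalo,
\emph{Statistical and computational inverse problems}, Springer, 2005.

\bibitem{MarzoukXiu}
Y.~Marzouk and D.~Xiu,
\emph{A stochastic collocation approach to Bayesian inference in inverse problems},
Commun. Comput. Phys. \textbf{6} (2009), 826--847.

\bibitem{SchneiderHelin}
F.~Schneider and T.~Helin,
\emph{Optimal approximation error approach in Bayesian inverse problems},
arXiv:2610.38434, 2026.

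\bibitem{Sprungk}
B.~Sprungk,
\emph{On the local Lipschitz stability of Bayesian inverse problems},
Inverse Problems \textbf{36} (2020), 055015.

\bibitem{StuartTeckentrup}
A.~M. Stuart and A.~L. Teckentrup,
\emph{Posterior consistency for Gaussian process approximations of Bayesian posterior distributions},
Math. Comp. \textbf{87} (2018), 721--753.

\bibitem{Topsoe}
F.~Tops{\o}e,
\emph{Some inequalities for information divergence and related measures of discrimination},
IEEE Trans. Inform. Theory \textbf{46} (2000), 1602--1609.

\bibitem{Wynne}
G.~Wynne,
\emph{Bayes Hilbert spaces for posterior approximation},
arXiv:2304.09053, 2023.

\bibitem{YanZhang}
L.~Yan and Y.-X. Zhang,
\emph{Convergence analysis of surrogate-based methods for Bayesian inverse problems},
Inverse Problems \textbf{33} (2017), 125001.

\end{thebibliography}
\end{document}
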